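\documentclass[11pt]{article}
\usepackage{fullpage,microtype,booktabs,lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\gerr}{\mathrm{err}}
\newcommand{\cerr}{\mathrm{err}_{\mathrm{iiv}}}
\newcommand{\cbest}{\mathrm{err}^{*}_{\mathrm{iiv}}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\IDK}{\mathrm{IDK}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\title{How Much Language Models Must Hallucinate:\\ The Optimal Reduction from Classification}
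\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibrated language model that cannot tell facts from falsehoods will generate some falsehoods. Kalai, Nachum, Vempala and Zhang proved that its error rate is at least $m-\rho$, where $m$ is twice its misclassification rate less its miscalibration, and $\rho$ is the ratio of valid to erroneous responses. This says nothing when valid responses are plentiful, or when the model classifies well but imperfectly. We determine the exact relationship. Once the classifier's threshold is allowed to vary, the optimal bound is $m^2/(m+\rho)$, which is positive for every $m>0$. It is the envelope of a family of inequalities, one of which is the earlier theorem. We then allow any distribution of negative examples and any class balance, and give a formula for the least error rate compatible with an entire curve of classification risks. Matching constructions show that no other way of using the model as a classifier improves it. Finally, the reduction can be reversed: when prompts have boundedly many valid responses, a calibrated model's error rate and a suitably weighted misclassification rate determine each other up to a square.
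\end{abstract}

\section{Introduction}

Language models often know part of a fact. Consider a model that writes statements of the form
$$\text{[person] was born on [date].}$$
Suppose that, for each person, it has ruled out all but two of the 365 dates and picks between them at random. Half of its statements are false. Yet as a judge of statements it looks excellent: it accepts every true birthday and only one in 364 false ones. What does a model's performance as a judge imply about its performance as a writer?

\citet{knvz25} gave a general answer. They split the plausible strings into valid strings $\calV$ and errors $\calE$, and introduced the Is-It-Valid (IIV) problem of distinguishing training examples from uniformly random errors. Thresholding a model's probabilities at $1/|\calE|$ gives an IIV classifier. Their main theorem bounds the generative error rate $\gerr$ in terms of that classifier's misclassification rate $\cerr$. Without prompts it reads
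\begin{equation}\label{eq:old}
\gerr \ge 2\cdot\cerr-\frac{|\calV|}{|\calE|}-\delta,
\end{equation}
where $\delta$ measures miscalibration. The bound is nearly tight when valid strings are very sparse and each fact is either known or wholly unknown. For the birthday model above, however, its right-hand side is zero. \Cref{tab:examples} gives further examples. This paper finds the best bound that such a reduction can give.

\begin{table}[t]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
\textbf{What the model knows} & \textbf{\Cref{eq:old}} & \textbf{\Cref{thm:main}} & \textbf{\Cref{thm:curve}} & \textbf{True rate}\\
\midrule
Nothing; half of all strings are valid & $0$ & $1/2$ & $1/2$ & $1/2$\\
$99.8\%$ of birthdays & $<0$ & $0.0008$ & $0.0008$ & $0.0020$\\
Each birthday, up to 2 dates & $0$ & $0.0014$ & $1/2$ & $1/2$\\
Each birthday, up to 30 dates & $0.0769$ & $0.0770$ & $29/30$ & $29/30$\\
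\bottomrule
\end{tabular}
\caption{Lower bounds on the error rates of four perfectly calibrated models. The training distribution is uniform over valid strings. The first model is uniform over all strings. The others pick a uniformly random person and then a uniformly random date among those not ruled out.}
\label{tab:examples}
\end{table}

\subsection{Errors forced by misclassification}

We first keep the IIV problem as it is and change only the classifier, whose threshold we randomize. This removes the additive loss $|\calV|/|\calE|$. For calibrated models,
$$
\text{(generative error rate)} \ \ge\ \frac{(2\cdot\text{IIV misclassification rate})^2}{2\cdot\text{IIV misclassification rate}+|\calV|/|\calE|}.
$$
The bound is optimal for every misclassification rate and every ratio, and so is its version with miscalibration. As a function of the misclassification rate it is a convex curve, with \Cref{eq:old} as its asymptote. Where \Cref{eq:old} is vacuous, errors are still forced, at a rate quadratic in the misclassification rate.

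\subsection{Errors that balanced classification misses}

The two-date model exposes a limitation of the IIV problem itself. A uniformly random error is usually easy to reject, while the errors a model generates are the few that it cannot reject. One remedy is to charge $\lambda$ times as much for accepting an error as for rejecting a fact. Another is to draw negative examples from a harder distribution, such as the mistakes of a second language model. We allow both.

Varying $\lambda$ traces out a \emph{risk curve}. For every such curve, every ratio and every level of miscalibration, we find the least possible generative error rate. On the two-date and thirty-date models the resulting bound is exact. Weighting also makes a converse possible: a calibrated model with a small weighted misclassification rate seldom errs.

\paragraph{Contributions.} \Cref{thm:main} contains the main theorem of \citet{knvz25} as a special case and gives the optimal form of their bound. \Cref{thm:curve,thm:tight} determine the exact trade-off for whole risk curves. \Cref{thm:converse} is the converse. \Cref{thm:loss} replaces miscalibration by the cross-entropy that rescaling would save, and its bound stays positive however large that saving is.

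\section{Related work}

The closest work is that of \citet{knvz25}, later published as \citet{knvz26}; our theorem numbers refer to the former. The setting, the IIV problem, the use of a thresholded language model as a classifier, and the justification of calibration by rescaling are all theirs. They also use a uniformly random threshold to analyze multiple-choice questions with exactly one valid response. Our proofs take up that idea with different distributions of thresholds. We are not aware of an earlier sharpening of their main theorem.

\citet{kv24} showed that calibrated models hallucinate arbitrary facts at about the missing-mass rate. \citet{das26} extend those bounds to regimes where they had been vacuous, using the rate at which a model generates statements outside its corpus. Both papers assume a sparse and regular prior over worlds, whereas the IIV reduction concerns one fixed model and distribution. \citet{guo26} characterize the memory needed to achieve given false-positive and false-negative rates on sparse random facts. Their subject is why classification errors occur, and ours is what those errors imply for generation. In learning to sample satisfying assignments \citep{dds15,klz26}, classifiers are used to build generators, and it is understood that their error must be small on the scale of the valid set. The weighting in our converse reflects the same point.

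Several of our tools are classical. Weighted integrals of cost-sensitive risks represent $f$-divergences \citep[see][]{reid11}, and the integral in \Cref{thm:curve} is of this kind. \citet{simon19} express precision and recall of generative models through likelihood-ratio tests between real and generated samples. Our converse resembles the two-sided comparison of nearest-neighbor and Bayes risks by \citet{cover67}. Classifying by the ratio of a model to a reference distribution is the basis of noise-contrastive estimation \citep{gutmann10}, and \citet{blasiok23} relate calibration to the loss saved by post-processing.

\section{Errors from balanced classification}\label{sec:balanced}

We use the framework of \citet{knvz25}. A finite set $\calX$ of plausible examples is partitioned into nonempty sets $\calV$ and $\calE$. The training distribution $p$ has $p(\calV)=1$. A base model is any distribution $\hat p$ on $\calX$, and its error rate is $\gerr:=\hat p(\calE)$. For $\rho>0$, define
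$$
\Phi_\rho(m):=\frac{m^2}{m+\rho}=m-\rho+\frac{\rho^2}{m+\rho}\quad\text{for } m\ge0,
$$
and $\Phi_\rho(m):=0$ for $m<0$. This function is nondecreasing in $m$, nonincreasing in $\rho$, and strictly larger than $m-\rho$.

\subsection{The bound without prompts}\label{sec:noprompts}

An IIV example is equally likely to be a sample from $p$, labeled $+$, or a uniformly random error, labeled $-$. A \emph{threshold classifier} rejects $x$ (labels it $-$) exactly when $\hat p(x)$ is at most some fixed real number. Let $\cbest$ be the least misclassification rate of a threshold classifier. Let $\delta_*\ge0$ be the largest value of $p(\calB)-\hat p(\calB)$ over the sets $\calB$ that such classifiers reject. The following is a special case of \Cref{thm:main} below.

\begin{corollary}\label{cor:main}
For every training distribution $p$ and base model $\hat p$, with $\rho=|\calV|/|\calE|$,
$$\gerr\ge\Phi_\rho\bigl(2\cdot\cbest-\delta_*\bigr).$$
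\end{corollary}

\paragraph{Tightness.} Fix integers $k\ge3$ and $1\le j\le K$, put $m=j/K$, and let $0\le\delta\le1-m$. Arrange $k$ valid strings and $K$ errors in three blocks, one of which holds only the abstention ``I don't know'' (IDK):
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Block & Valid strings & Errors & Mass under $p$ & Mass under $\hat p$\\
\midrule
Uncertain & $k-2$ & $j$ & $m$ & $m$\\
Ignored & $1$ & $K-j$ & $\delta$ & $0$\\
IDK & $1$ & $0$ & $1-m-\delta$ & $1-m$\\
\bottomrule
\end{tabular}
\end{center}
Let $\hat p$ be uniform within each block, so that a threshold classifier accepts or rejects whole blocks. The first block contributes $m$ to twice the misclassification rate either way, and the second contributes at least $\min(\delta,1-m)=\delta$. Threshold zero achieves the total $m+\delta$. Hence $2\cdot\cbest=m+\delta$ and $\delta_*=\delta$, while
$$\gerr=m\cdot\frac{j}{j+k-2}=\Phi_{(k-2)/K}\bigl(2\cdot\cbest-\delta_*\bigr).$$
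Letting $k$ and $K$ grow shows that $\Phi_\rho$ is optimal at every ratio. \Cref{thm:tight} extends this conclusion to classifiers that are not thresholds.

\paragraph{Calibration.} The quantity $\delta_*$ is one-sided. It counts only overconfidence, meaning that the model gives too little mass to the strings it considers unlikely. It is zero for models calibrated in the sense of \citet{kv24}, for which $p$ and $\hat p$ give equal mass to each level set of $\hat p$. Unlike the $\delta$ of \Cref{eq:old}, it involves more than one threshold. \Cref{sec:limit} shows that calibration at $1/|\calE|$ alone cannot suffice. A single calibration test does suffice if it is suitably chosen, as we show next.

\subsection{The bound with prompts}\label{sec:prompts}

Now each example $x=(c,r)$ consists of a prompt $c$, drawn with probability $\mu(c)>0$, and a response $r$. We write $p(c,r)=\mu(c)p(r\mid c)$ and $\hat p(c,r)=\mu(c)\hat p(r\mid c)$. Prompt $c$ has nonempty sets $\calV_c$ and $\calE_c$ of valid and erroneous responses. With $K:=\min_c|\calE_c|$, define the distribution $\nu$ of negative examples and the \emph{reference weights} $q$ by
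\begin{equation}\label{eq:standard}
\nu(c,r):=\frac{\mu(c)}{|\calE_c|}\ \text{ on }\calE,\qquad q(c,r):=\frac{\mu(c)}{K}\ \text{ on }\calX.
\end{equation}
The ratio of valid to erroneous responses becomes
$$\rho:=q(\calV)=\frac{\E_{c\sim\mu}|\calV_c|}{K}\le\frac{\max_c|\calV_c|}{\min_c|\calE_c|}.$$
The misclassification rate $\cerr(\hat f)$ of a possibly randomized classifier $\hat f$ is measured on an even mixture of $p$ and $\nu$.

The \emph{score} of an example is $u(x):=\hat p(x)/q(x)$, which here equals $K\hat p(r\mid c)$. The classifier with threshold $t\in\mathbb R$ rejects the set $\calB_t:=\{x\mid u(x)\le t\}$. Its false-negative and false-positive rates are $\FN(t):=p(\calB_t)$ and $\FP(t):=\nu(\calE\setminus\calB_t)$. As before,
$$
\cbest:=\min_t\frac{\FN(t)+\FP(t)}{2},\qquad \delta_*:=\max_t\bigl(p(\calB_t)-\hat p(\calB_t)\bigr).
$$
For $b\in(0,1]$, let $\hat f_b$ be the classifier that rejects $x$ with probability $g_b(u(x))$, where
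$$
g_b(u):=\begin{cases}1&\text{if }u\le b,\\ b/u&\text{if }b<u\le1,\\ 0&\text{if }u>1.\end{cases}
$$
Its calibration term is $\delta_b:=\E_{x\sim p}[g_b(u(x))]-\E_{x\sim\hat p}[g_b(u(x))]$.

\begin{theorem}\label{thm:main}
For every training distribution $p$, base model $\hat p$ and $b\in(0,1]$,
\begin{equation}\label{eq:family}
\gerr\ge\frac{4b}{(1+b)^2}\Bigl(2\cdot\cerr(\hat f_b)-b\rho-\delta_b\Bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:envelope}
\gerr\ge\Phi_\rho\bigl(2\cdot\cbest-\delta_*\bigr).
\end{equation}
\end{theorem}

The proof is in \Cref{ap:main}. At $b=1$, the classifier $\hat f_1$ is that of \citet{knvz25} and $|\delta_1|$ is their $\delta$, so \Cref{eq:family} gives their Theorem~1. Lowering $b$ from 1 shrinks the subtracted term $b\rho$ to first order and the leading factor only to second order. This is the source of the gain.

The reason to expect small $\delta_b$ after pretraining is the same for all $b$. Multiply $\hat p(r\mid c)$ by $s^{g_b(u(c,r))}$ and renormalize for each prompt. The derivative of the cross-entropy at $s=1$ is then $-\delta_b$, so $\delta_b=0$ whenever this adjustment cannot reduce the loss.

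\subsection{Consequences for base models}

\paragraph{Poor models.} Suppose the threshold classifiers of $\hat p$ lie in a family $\calG$ whose least misclassification rate is $\opt(\calG)>0$. Since $\hat f_b$ is a mixture of threshold classifiers, \Cref{eq:family} with $b=\opt(\calG)/(\opt(\calG)+\rho)$ gives
$$\gerr\ge\frac{4\,\opt(\calG)^2}{2\,\opt(\calG)+\rho}-|\delta_b|.$$
Thus any failure of the family to represent validity forces a calibrated model to err. The earlier bound required $\opt(\calG)>\rho/2$.

\paragraph{Computational hardness.} In the decryption example of \citet[Observation 2]{knvz25}, there are $M$ possible messages and $\rho=2/(M-1)$. If every threshold classifier misclassifies with probability at least $(1-\beta)/2$, then $\gerr\ge\Phi_\rho(1-\beta-\delta_*)$. For one-bit messages this tends to $1/3$ as $\beta,\delta_*\to0$. The earlier bound is vacuous for $M\le3$.

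\section{Errors from weighted classification}\label{sec:weighted}

We now drop the particular choice in \Cref{eq:standard}.

\begin{definition}[Distractors]\label{def:distractors}
A \emph{distractor scheme} is a probability distribution $\nu$ on $\calE$ together with weights $q:\calX\to(0,\infty)$ such that $q(x)\ge\nu(x)$ for all $x\in\calE$. The quantities $\rho=q(\calV)$, $u=\hat p/q$, $\calB_t$, $\FN$, $\FP$, $\cbest$ and $\delta_*$ are defined from $\nu$ and $q$ as in \Cref{sec:prompts}.
\end{definition}

We prove \Cref{thm:main} for every distractor scheme. For example, let $\pi$ be a second language model with full support, and use its mistakes as negative examples. Thus $\nu=\pi(\cdot\mid\calE)$ and $q=\pi/\pi(\calE)$, so that $\rho=\pi(\calV)/\pi(\calE)$. Classification and calibration now refer to the ratio $\hat p/\pi$. Since $\Phi_\rho(m)\ge m^2/(1+\rho)$ for $m\in[0,1]$, we obtain
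$$\gerr\ge\pi(\calE)\cdot\bigl(2\cdot\cbest-\delta_*\bigr)_+^2,$$
where $y_+:=\max(y,0)$. A calibrated model that does no better than chance at separating $\pi$'s mistakes from facts therefore errs at least as often as $\pi$. A bound that subtracts $\rho$ would be vacuous here as soon as $\pi$ is right half of the time.

\subsection{The exact trade-off}

The model's \emph{risk curve} is
$$R(\lambda):=\min_t\bigl(\FN(t)+\lambda\,\FP(t)\bigr),\qquad\lambda>0.$$
\Cref{sec:balanced} used only the value $R(1)=2\cdot\cbest$. Every risk curve is a profile in the following sense.

\begin{definition}[Profiles]
A \emph{profile} is a function $H(\lambda)=\min_i(a_i+a_i'\lambda)$ given by finitely many pairs $(a_i,a_i')\in[0,1]^2$ that include $(1,0)$ and $(0,1)$. For $\rho>0$ and $\delta\in[0,1]$, let
$$
H^\delta(\lambda):=\sup_{0<\theta\le1}\theta\bigl(H(\lambda/\theta)-\delta\bigr),\qquad
\Psi(H,\rho,\delta):=\sup_{\kappa>0}\left(\int_0^1H^\delta\!\left(\frac{\kappa}{z^2}\right)dz-\kappa\rho\right).
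$$
\end{definition}

The function $H^\delta$ discounts the profile for miscalibration. It satisfies $H^\delta\ge(H-\delta)_+$ and $H^0=H$.

\begin{theorem}[Risk curves]\label{thm:curve}
For every $p$ and $\hat p$, every distractor scheme, and every $\lambda>0$,
$$\gerr\ \ge\ \Psi(R,\rho,\delta_*)\ \ge\ \Phi_{\lambda\rho}\bigl(R(\lambda)-\delta_*\bigr).$$
\end{theorem}

To illustrate, take the model that has narrowed each birthday to $w\ge2$ dates. It has $\rho=1/364$ and $R(\lambda)=\min\bigl(1,\lambda(w-1)/364\bigr)$. At $\lambda=364/(w-1)$ the theorem gives $\gerr\ge1-1/w$, the true rate. A single $\lambda$ suffices in this example, but in general $\Psi$ can exceed the best single-$\lambda$ bound by an arbitrarily large factor (\Cref{ap:curve}). The bound $\Psi$ itself cannot be improved for any value of its arguments.

\begin{theorem}[Optimality]\label{thm:tight}
Let $H$ be a profile, $\rho>0$, $\delta\in[0,1]$ and $\eps>0$. There is an instance $(\calV,\calE,p,\hat p)$, with no prompts and uniformly random negative examples, such that
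$$R\ge H,\qquad \frac{|\calV|}{|\calE|}\le\rho,\qquad\delta_*\le\delta,\qquad\gerr\le\Psi(H,\rho,\delta)+\eps.$$
Moreover, there is a distribution over such instances, all sharing the same $\calX$ and $\hat p$, under which every fixed classifier has expected weighted risk $\FN+\lambda\,\FP$ at least $H(\lambda)$ for all $\lambda$.
\end{theorem}

Since $\Psi$ is nondecreasing in $H$ and nonincreasing in $\rho$ and $\delta$, the two theorems identify $\Psi(H,\rho,\delta)$ as the exact infimum of the error rate under the first three constraints. By the last statement, no other classifier built from $\hat p$ gives a better reduction, even with unlimited computation. Both proofs are in \Cref{ap:curve}.

\subsection{Reversing the reduction}

The two-date model shows that a small balanced misclassification rate does not imply a small error rate. With the right weighting it does. Define the \emph{list error} of a classifier $f:\calX\to\{-,+\}$ as its probability of rejecting a training example plus the expected \emph{number} of errors it accepts:
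$$\ell(f):=\Pr_{x\sim p}[f(x)=-]+\E_{c\sim\mu}\bigl|\{r\in\calE_c\mid f(c,r)=+\}\bigr|.$$
Let $\ell_*\le1$ be the least list error among classifiers that threshold $\hat p(r\mid c)$. Let $\bar\delta$ be the largest value of $|p(\calB)-\hat p(\calB)|$ over the sets $\calB$ they reject, and let $\bar k:=\E_{c\sim\mu}|\calV_c|$.

\begin{theorem}[Converse]\label{thm:converse}
For every $p$ and $\hat p$,
$$\Phi_{\bar k}(\ell_*-\bar\delta)\ \le\ \gerr\ \le\ \ell_*+\bar\delta.$$
Moreover, every classifier $f$ yields a model with $\bar\delta=0$ and $\gerr\le\ell(f)$. On each prompt, this model mixes the uniform distributions on the accepted and rejected responses, with a weight that depends only on the sizes of those two sets.
\end{theorem}

For calibrated models this gives $\ell_*^2/(1+\bar k)\le\gerr\le\ell_*$, with no dependence on the number of possible errors. For factual questions with one correct answer and an IDK option, $\ell_*^2/3\le\gerr\le\ell_*$. Such a model rarely hallucinates if and only if it is a good classifier in this sense. The proof is in \Cref{ap:converse}.

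\subsection{Cross-entropy in place of calibration}

Pretraining minimizes the cross-entropy $\calL(\hat p):=\E_{(c,r)\sim p}[-\ln\hat p(r\mid c)]$, so it is natural to state a bound directly in terms of this loss. For $s>0$, let $\hat p_{t,s}$ be obtained by multiplying $\hat p(r\mid c)$ by $s$ on $\calB_t$ and renormalizing for each prompt. The most that such a rescaling can save is
$$\Delta:=\calL(\hat p)-\inf_{t,s}\calL(\hat p_{t,s}).$$
If $\hat p$ is within $\eps$ of the optimal loss in a class containing its rescalings, then $\Delta\le\eps$.

\begin{theorem}[Cross-entropy]\label{thm:loss}
Suppose $\calL(\hat p)<\infty$. For every distractor scheme and every $\lambda>0$ with $m:=R(\lambda)>0$,
$$\gerr\ \ge\ \Phi_{\lambda\rho}\Bigl(\max\Bigl\{\bigl(\sqrt m-\sqrt{\Delta/2}\bigr)_+^2,\ m\,e^{-1-\Delta/m}\Bigr\}\Bigr)\ >\ 0.$$
\end{theorem}

Thus $\Delta$ need only be small compared with the misclassification rate for nearly the whole calibrated bound to hold. Neither a large ratio $\rho$ nor a large $\Delta$ makes the bound vacuous. The proof is in \Cref{ap:loss}.

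\section{Discussion and limitations}\label{sec:limit}

\Cref{eq:envelope} differs from \Cref{eq:old} in both its classifier and its calibration term. The first two notes show that both changes are needed. Each uses no prompts, $k$ valid strings including IDK, and $K>k\ge3$ errors.

\paragraph{The threshold must move.} Let $\hat p=p$ put mass $1/K$ on each of $k-1$ valid strings and the rest on IDK. This model is perfectly calibrated and never errs, yet $2\cdot\cerr(\hat f_1)=(k-1)/K$. For the fixed threshold $1/|\calE|$, the additive loss in \Cref{eq:old} is therefore essentially unavoidable.

\paragraph{The calibration test must move.} Let $\hat p$ put mass $1/K$ on each of $k-2$ valid strings. Let $p$ put mass $(k-2)/K$ on the remaining valid string other than IDK, and let both put the rest on IDK. Then $\delta_1=0$ and $\gerr=0$, but $2\cdot\cbest=(k-2)/K$. So calibration at $1/|\calE|$ alone does not remove the loss, even for the best threshold.

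\paragraph{Very few valid responses.} Our bounds are optimal as functions of the ratio $\rho$. We do not determine the optimum for each fixed pair of integers $k=\max_c|\calV_c|$ and $K$. There, the example in \Cref{sec:noprompts} matches \Cref{thm:main} only up to replacing $k$ by $k-2$. When $k=1$, the multiple-choice bound of \citet[Theorem 3]{knvz25} needs no calibration and is at least as strong as \Cref{eq:envelope}.

\paragraph{Noisy data and post-training.} The lower-bound proofs use $p(\calV)=1$ only to interpret $p(\calB_t)$ as a false-negative rate. They hold for a noisy corpus if all corpus samples are counted as positive examples. They do not show that every language model errs. A model that always abstains makes no errors, and pays for this in calibration and cross-entropy.

\section{Conclusions}

Given a model's classification risks, its miscalibration and the density of valid responses, we have determined the least generative error rate it can have. Plentiful valid responses dilute the errors that misclassification forces on a calibrated model, but never eliminate them. When valid responses are few and false positives are suitably weighted, the implication runs both ways, so classification also accounts for the hallucinations that come from partial knowledge.

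\newpage
\appendix

\section{Proof of the main theorem}\label{ap:main}

The argument applies to any distractor scheme (\Cref{def:distractors}), and in particular to \Cref{eq:standard}.

\begin{proof}[Proof of \Cref{thm:main}]
Let $a:=(1+b)^2/(4b)\ge1$. For all $u\ge0$,
\begin{equation}\label{eq:pointwise}
u\,g_b(u)\le b\qquad\text{and}\qquad u\,g_b(u)+1-g_b(u)\le a\,u.
\end{equation}
The first inequality is immediate from the definition. In the second, the left side is $u$ when $u\le b$, and it is $1<u$ when $u>1$. When $b<u\le1$ it is $1+b-b/u$, and the claim follows from $au+b/u\ge2\sqrt{ab}=1+b$.

Write $g(x):=g_b(u(x))$. Using $\hat p=qu$ and $\nu\le q$ on $\calE$, and then \Cref{eq:pointwise},
\begin{align*}
2\cdot\cerr(\hat f_b)
&=\sum_{x\in\calX}p(x)g(x)+\sum_{x\in\calE}\nu(x)\bigl(1-g(x)\bigr)\\
&=\delta_b+\sum_{x\in\calX}\hat p(x)g(x)+\sum_{x\in\calE}\nu(x)\bigl(1-g(x)\bigr)\\
&\le\delta_b+\sum_{x\in\calV}q(x)\,u(x)g(x)+\sum_{x\in\calE}q(x)\bigl(u(x)g(x)+1-g(x)\bigr)\\
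&\le\delta_b+b\rho+a\cdot\gerr.
\end{align*}
Rearranging gives \Cref{eq:family}.

For \Cref{eq:envelope}, let $Z$ be uniform on $(0,1)$ and $T:=\min(1,b/Z)$. Then $g_b(u)=\Pr[u\le T]$, so $\hat f_b$ is the classifier with random threshold $T$. Hence $\cerr(\hat f_b)\ge\cbest$ and $\delta_b=\E[p(\calB_T)-\hat p(\calB_T)]\le\delta_*$. Let $m:=2\cdot\cbest-\delta_*$. There is nothing to prove if $m\le0$. Otherwise take $b=m/(m+2\rho)$, which gives
$$
\gerr\ge\frac{4b}{(1+b)^2}(m-b\rho)=\frac{m(m+2\rho)}{(m+\rho)^2}\cdot\frac{m(m+\rho)}{m+2\rho}=\frac{m^2}{m+\rho},
$$
as claimed.
\end{proof}

\section{Risk-curve analysis}\label{ap:curve}

We first bound the error rate by a version of the risk curve in which the model's own probabilities stand in for $p$:
$$\hat R(\lambda):=\min_t\bigl(\hat p(\calB_t)+\lambda\,\FP(t)\bigr).$$

\begin{lemma}\label{lem:integral}
For every $\kappa>0$, $\ \gerr\ge\int_0^1\hat R(\kappa/z^2)\,dz-\kappa\rho$.
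\end{lemma}

\begin{proof}
At weight $\kappa/z^2$, use the threshold $\kappa/z$:
$$\hat R(\kappa/z^2)\le\hat p(\calB_{\kappa/z})+\frac{\kappa}{z^2}\,\FP(\kappa/z).$$
An example $x$ lies in $\calB_{\kappa/z}$ exactly when $z\,u(x)\le\kappa$. Integrating each term over $z\in(0,1)$ therefore gives
\begin{align*}
\int_0^1\hat p(\calB_{\kappa/z})\,dz&=\sum_{x\in\calX}q(x)\min(u(x),\kappa),\\
\int_0^1\frac{\kappa}{z^2}\,\FP(\kappa/z)\,dz&=\sum_{x\in\calE:\,u(x)>\kappa}\nu(x)\int_{\kappa/u(x)}^1\frac{\kappa}{z^2}\,dz=\sum_{x\in\calE}\nu(x)\,(u(x)-\kappa)_+.
\end{align*}
Add the two lines. Since $\nu\le q$ on $\calE$ and $\min(u,\kappa)+(u-\kappa)_+=u$, each error contributes at most $q(x)u(x)=\hat p(x)$. Each valid example contributes at most $\kappa q(x)$. The total is at most $\gerr+\kappa\rho$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $F:(0,\infty)\to[0,1]$ be nondecreasing, with $F(\theta\lambda)\ge\theta F(\lambda)$ for all $\lambda>0$ and $\theta\in(0,1]$. Then for every $\lambda>0$,
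$$\sup_{\kappa>0}\left(\int_0^1F(\kappa/z^2)\,dz-\kappa\rho\right)\ge\Phi_{\lambda\rho}(F(\lambda)).$$
\end{lemma}

\begin{proof}
Let $m:=F(\lambda)$. If $m=0$, let $\kappa\to0$. Otherwise take $\kappa=s^2\lambda$ with $s:=m/(m+\lambda\rho)\in(0,1)$. The hypotheses give $F(\kappa/z^2)\ge m\min(1,s^2/z^2)$, and $\int_0^1\min(1,s^2/z^2)\,dz=2s-s^2$. So the supremum is at least $2sm-s^2(m+\lambda\rho)=m^2/(m+\lambda\rho)$.
\end{proof}

Directly from their definitions, both $\hat R$ and $H^\delta$, for any profile $H$, satisfy the hypotheses of \Cref{lem:single}.

\begin{proof}[Proof of \Cref{thm:curve}]
For all $t$ we have $\hat p(\calB_t)\ge\FN(t)-\delta_*$, so $\hat R\ge R-\delta_*$. Thus for every $\theta\in(0,1]$,
$$\hat R(\lambda)\ge\theta\hat R(\lambda/\theta)\ge\theta\bigl(R(\lambda/\theta)-\delta_*\bigr).$$
This says $\hat R\ge R^{\delta_*}$, and \Cref{lem:integral} gives the first inequality. The second follows from \Cref{lem:single} with $F=R^{\delta_*}\ge R-\delta_*$.
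\end{proof}

The matching construction has one block of strings for each corner of the profile. It allocates the valid strings among the blocks so as to dilute the errors as much as possible.

\begin{proof}[Proof of \Cref{thm:tight}]
\emph{Rounding.} For some $\Lambda$, the profile $H$ agrees on $[\Lambda,\infty)$ with one of its defining lines of slope zero. Round all $a_i$ and $a_i'$ up, and $\delta$ down, to multiples of $1/N$. Zero slopes stay zero, so $H$ increases by at most $(1+\Lambda)/N$ everywhere, and $\Psi$ increases by at most $(2+\Lambda)/N$. The requirements $R\ge H$ and $\delta_*\le\delta$ only become stronger. Taking $N$ large, we may assume that $\delta$ and all $a_i,a_i'$ are rational.

\emph{Decomposing the profile.} The function $H$ is concave, piecewise linear and eventually constant, with $0\le H(\lambda)\le\min(1,\lambda)$. Let $0<\lambda_1\le\dots\le\lambda_n$ be its corners, let $\beta_j>0$ be the drop in slope at $\lambda_j$, and put $\alpha_j:=\beta_j\lambda_j$. These numbers are rational, and
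$$H(\lambda)=\sum_{j=1}^n\min(\alpha_j,\lambda\beta_j),\qquad\sum_j\alpha_j\le1,\qquad\sum_j\beta_j\le1.$$
If $\delta>\sum_j\alpha_j$, lower $\delta$ to that sum; in both cases $H^\delta=0$. After splitting one term into two rational terms with the same $\lambda_j$ if necessary, there is an index $h\in\{0,\dots,n\}$ with $\sum_{j\le h}\alpha_j=\delta$. We claim that
\begin{equation}\label{eq:G}
G(\lambda):=\sum_{j>h}\beta_j\min(\lambda_j,\lambda)\le H^\delta(\lambda).
\end{equation}
This is clear if $h=n$. Otherwise, for $\lambda\ge\lambda_{h+1}$ we have $G(\lambda)=H(\lambda)-\delta$. For $\lambda=\theta\lambda_{h+1}$ with $\theta<1$ we have $G(\lambda)=\theta G(\lambda_{h+1})=\theta(H(\lambda/\theta)-\delta)$. This proves \Cref{eq:G}.

\emph{Allocating valid strings.} Put $v_j:=0$ for $j\le h$. If $h<n$, choose $\kappa>0$ so that the numbers
$$v_j:=\beta_j\Bigl(\sqrt{\lambda_j/\kappa}-1\Bigr)_+,\qquad j>h,$$
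sum to $\rho$. Such a $\kappa$ exists because the sum is continuous in $\kappa$, tends to infinity as $\kappa\to0$, and vanishes for $\kappa\ge\lambda_n$.

\emph{The instance.} Let $K$ be a large integer such that every $\beta_jK$ is an integer. For $1\le j\le n$, block $j$ consists of $\beta_jK$ errors and $k_j:=1+\lfloor v_j(K-\sqrt K)\rfloor$ valid strings. One further block holds the rest of the $K$ errors, and a last block holds the valid string IDK. For large $K$,
$$|\calV|\le n+1+\rho(K-\sqrt K)\le\rho K.$$
For each $j$, the distribution $p$ spreads mass $\alpha_j$ uniformly over the valid strings of block $j$. For each $j>h$, the model $\hat p$ spreads mass $\alpha_j$ uniformly over all strings of block $j$. Both put their remaining mass on IDK.

Every set $\calB_t$ is a union of blocks, and only blocks $1,\dots,h$ have more mass under $p$ than under $\hat p$. Hence $\delta_*\le\delta$. A threshold classifier pays $\alpha_j$ for rejecting block $j$ and $\lambda\beta_j$ for accepting it, so $R\ge H$.

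\emph{The error rate.} If $h=n$, then $\gerr=0\le\Psi(H,\rho,\delta)$. Otherwise, as $K\to\infty$,
\begin{equation}\label{eq:limit}
\gerr=\sum_{j>h}\frac{\alpha_j\beta_jK}{\beta_jK+k_j}\ \longrightarrow\ \sum_{j>h}\frac{\alpha_j\beta_j}{\beta_j+v_j}=\sum_{j>h}\beta_j\min\bigl(\lambda_j,\sqrt{\kappa\lambda_j}\bigr).
\end{equation}
On the other hand,
\begin{equation}\label{eq:corner}
\int_0^1\min\left(\lambda_j,\frac{\kappa}{z^2}\right)dz=\begin{cases}\lambda_j&\text{if }\lambda_j\le\kappa,\\ 2\sqrt{\kappa\lambda_j}-\kappa&\text{if }\lambda_j>\kappa.\end{cases}
\end{equation}
Multiplying \Cref{eq:corner} by $\beta_j$ and subtracting $\kappa v_j=\beta_j(\sqrt{\kappa\lambda_j}-\kappa)_+$ gives exactly the $j$th term of the limit in \Cref{eq:limit}. That limit is therefore $\int_0^1G(\kappa/z^2)\,dz-\kappa\rho$, which is at most $\Psi(H,\rho,\delta)$ by \Cref{eq:G}.

\emph{Arbitrary classifiers.} Keep the blocks fixed, and choose the $k_j$ valid strings of each block $j$ uniformly at random. This changes neither $\hat p$ nor any quantity above. A fixed classifier that accepts a fraction $\phi_j$ of block $j$ has expected weighted risk at least
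$$\sum_j\bigl(\alpha_j(1-\phi_j)+\lambda\beta_j\phi_j\bigr)\ge\sum_j\min(\alpha_j,\lambda\beta_j)=H(\lambda).$$
By averaging, the same holds for randomized classifiers.
\end{proof}

\paragraph{One weight does not suffice.} Take $\rho=1$, $\delta=0$ and $\eta=2^{-n-1}$. Consider the profile with corners $\lambda_j=4^j$ and slope drops $\beta_j=\eta2^{-j}$ for $1\le j\le n$. Summing two geometric series gives
$$H(\lambda)=\eta\sum_{j=1}^n\min(2^j,\lambda2^{-j})\le4\eta\sqrt\lambda.$$
Hence $\Phi_\lambda(H(\lambda))\le H(\lambda)^2/\lambda\le16\eta^2$ for every $\lambda$. However, \Cref{eq:corner} at $\sqrt\kappa=n\eta/2$ gives $\Psi(H,1,0)\ge2n\eta\sqrt\kappa-2\kappa=n^2\eta^2/2$. The ratio between the two bounds is at least $n^2/32$.

\section{Converse analysis}\label{ap:converse}

\begin{proof}[Proof of \Cref{thm:converse}]
For the lower bound, let $\bar K:=\E_{c\sim\mu}|\calE_c|$ and $q(c,r):=\mu(c)/\bar K$. Let $\nu$ be the restriction of $q$ to $\calE$, which is a probability distribution. In this distractor scheme the score is $\bar K\hat p(r\mid c)$, and
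$$\rho=\bar k/\bar K,\qquad R(\bar K)=\ell_*,\qquad\delta_*\le\bar\delta.$$
Now apply \Cref{thm:curve} with $\lambda=\bar K$.

For the upper bound, let $f$ be any classifier and let $\calB$ be the set it rejects. Since $\hat p(r\mid c)\le1$,
\begin{equation}\label{eq:upper}
\gerr\le\hat p(\calB)+\sum_{(c,r)\in\calE\setminus\calB}\mu(c)=\ell(f)+\hat p(\calB)-p(\calB).
\end{equation}
Taking $f$ to be the best threshold classifier gives $\gerr\le\ell_*+\bar\delta$.

Finally, given any $f$, let the \emph{type} $\tau(c)$ of a prompt be the pair consisting of its numbers of accepted and rejected responses. For each type $\tau$ that occurs, put
$$w_\tau:=\Pr_{(c,r)\sim p}\bigl[f(c,r)=-\ \big|\ \tau(c)=\tau\bigr].$$
Let $\hat p(\cdot\mid c)$ spread mass $w_{\tau(c)}$ uniformly over the rejected responses and mass $1-w_{\tau(c)}$ uniformly over the accepted ones. If either set is empty, the mass assigned to it is zero, so the model is well defined. Partition $\calX$ into cells according to the pair $(\tau(c),f(c,r))$. On each cell $\hat p(r\mid c)$ is constant, and $p$ and $\hat p$ give the cell the same mass. Hence $\bar\delta=0$. The set rejected by $f$ is also a union of cells, so \Cref{eq:upper} gives $\gerr\le\ell(f)$.
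\end{proof}

\section{Cross-entropy analysis}\label{ap:loss}

\begin{proof}[Proof of \Cref{thm:loss}]
Fix $t$ and $s=e^y$ with $y>0$. The normalizing constant for prompt $c$ is $1+(s-1)\hat p(\calB_t\mid c)$. Since $\ln(1+w)\le w$,
$$
\Delta\ge\calL(\hat p)-\calL(\hat p_{t,s})=y\,p(\calB_t)-\E_{c\sim\mu}\ln\bigl(1+(s-1)\hat p(\calB_t\mid c)\bigr)\ge y\,\FN(t)-(e^y-1)\,\hat p(\calB_t).
$$
Solve for $\hat p(\calB_t)$, add $\lambda\,\FP(t)$, and use $y/(e^y-1)\le1$. Minimizing over $t$ gives
\begin{equation}\label{eq:tilt}
\hat R(\lambda)\ge\frac{y\,m-\Delta}{e^y-1}\qquad\text{for all }y>0.
\end{equation}
The choice $y=1+\Delta/m$ yields $\hat R(\lambda)\ge m\,e^{-1-\Delta/m}$.

Next suppose $0<\Delta<2m$, and choose $y=\sqrt{2\Delta/m}<2$. Then $ym-\Delta=ym(1-y/2)$. Also $y/(e^y-1)\ge1-y/2$, because $y/(e^y-1)+y/2=(y/2)\coth(y/2)\ge1$. So \Cref{eq:tilt} gives
$$\hat R(\lambda)\ge m(1-y/2)^2=\bigl(\sqrt m-\sqrt{\Delta/2}\bigr)_+^2.$$
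The resulting bound is trivial when $\Delta\ge2m$. When $\Delta=0$ it follows by letting $y\to0$ in \Cref{eq:tilt}.

By \Cref{lem:integral,lem:single}, $\gerr\ge\Phi_{\lambda\rho}(\hat R(\lambda))$. Since $\Phi_{\lambda\rho}$ is nondecreasing, the theorem follows.
\end{proof}

\end{document}
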